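\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}

\title{Lasso-type contrastive learning exactly recovers\\ periodic factors from weak sparse augmentations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{koyama} observed that contrastive learning with an $L_1$ distance places the invariants of each augmentation in a subset of the coordinates. They justified this for linear maps and an $L_0$ objective, and left the nonlinear, trainable case open. We prove an exact recovery theorem for their $L_1$-plus-entropy loss with one learned temperature per coordinate. The data are an arbitrary injective function of $n$ periodic factors, which may be dependent and may have any positive $C^2$ density. The loss is minimized over all measurable encoders with $n$ circle-valued outputs. The augmentations are unlabeled sparse shifts of the factors, spread out near zero, and each factor must sometimes be preserved while any given other factor moves. We assume that the corresponding linear Lasso problem succeeds strictly, and we verify this for two broad classes of shifts. Then, below a positive threshold on the augmentation strength, each coordinate of each global minimizer is exactly a diffeomorphism of one factor. This persists when the augmentation law depends slightly on the input, and entanglement is bounded linearly by the excess loss. Counterexamples show that the conclusion can fail for nested invariances, for strong augmentations, and in Euclidean space. For independent Gaussian factors that are perturbed equally often, we prove exact recovery in Euclidean space without a weakness assumption.
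\end{abstract}

\section{Introduction}

Contrastive learning trains an encoder to keep a sample close to its augmented copy, while a second term spreads the codes apart \citep{wang}. \citet{vk} showed that such a loss isolates the factors that no augmentation changes. In practice, however, many factors are changed by some augmentations and preserved by others, and the learner is not told which case has occurred \citep{gl}.

\citet{koyama} proposed that these partial invariances can be read off coordinate by coordinate if the distance between the two codes is $L_1$. They called the resulting latent space \emph{invariance-adapted}. Their evidence consists of experiments and a proposition about linear maps and an $L_0$ count. They left open whether a trainable objective provably has this effect on nonlinear encoders.

What is asked for is an exact property: a coordinate should not respond at all to an augmentation that preserves its factor. This is a nonlinear counterpart of support recovery for the Lasso, and there are reasons to doubt it. Identifiability proofs for $L_1$ contrastive losses assume that the loss matches the conditional density of the positive pair \citep{zimmermann,matthes}, but a pair that shares some factors exactly has no density. When the factors are dependent, the entropy term rewards mixing them. Finally, a nonlinear encoder can spend several coordinates on the factor that changes least often.

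In this paper we show that exact recovery nevertheless holds for periodic factors and weak augmentations. We assume that the augmentations separate the factors and that a finite-dimensional linear version of the problem succeeds strictly. Theorem~\ref{thm:main} then determines all global minimizers over measurable encoders with one circle-valued output per factor, for every positive $C^2$ latent density. Each minimizer encodes one factor per coordinate, with no error term, at every strength below a positive threshold. The conclusion survives every sufficiently small, smooth, input-dependent reweighting of the augmentations, so it does not rest on a match between the loss and the data.

We also examine the hypotheses. The separation condition is necessary for this conclusion. The theorem fails if $L_1$ is replaced by $L_p$ for any $p>1$, if the augmentations are strong, or if the circles are replaced by lines. The last two failures involve factors that change at unequal rates. For independent Gaussian factors that change at equal rates, we prove a second exact theorem, which needs neither periodicity nor weak augmentations.

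\section{Exact decomposition with $L_1$ contrastive learning}

\subsection{Latent space and augmentations}

Let $\T=\R/\mathbb Z$, and write $|a|$ for the distance from $a\in\T$ to $0$. The latent vector $Z\in\T^n$, $n\ge2$, has a positive $C^2$ density $\rho$ with marginals $\rho_1,\dots,\rho_n$. Rotation angles, hues and cyclic shifts are factors of this kind. We observe $X=g(Z)$, where $g$ is an arbitrary Borel injection into a Euclidean space. An augmentation of strength $\eps>0$ acts by
\[
T_v(g(z))=g(z+\eps v),\qquad v\in\R^n ,
\]
and preserves the factors in $A_v=\{k:v_k=0\}$.

Given $Z=z$, the vector $V$ is drawn from a probability law $w(z,v)\,\nu(dv)$. Here $\nu$ is a fixed probability measure, and the weight $w$ lets the choice of augmentation depend on the input. We put $\|w-1\|=\sup_v\|w(\cdot,v)-1\|_{C^2}$. The learner sees only the pair $(X,T_VX)$. Since $g$ is injective, we regard an encoder as a function of $z$, and we write $Z'=Z+\eps V$. Encoders that agree almost everywhere are identified.

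Call $A\subset\{1,\dots,n\}$ a \emph{pattern} if $\nu\{v:A_v=A\}>0$. Two factors lie in the same \emph{invariance-frequency} \citep{koyama} if they belong to the same patterns. We use the following form of invariance-adaptation, which requires that no invariant factor be lost.

\begin{definition}
An injective encoder $h$ is \emph{invariance-adapted} if, for every pattern $A$, some subset of its coordinates is an injective function of $z_A$. An encoder is \emph{coordinatewise} if $h_i(z)=\varphi_i(z_{k_i})$ for some measurable functions $\varphi_i$ and some permutation $(k_1,\dots,k_n)$.
\end{definition}

An injective coordinatewise encoder is invariance-adapted. We make two assumptions on the patterns.
\begin{itemize}
\item[(A1)] \emph{Spread.} The measure $\nu$ is supported in $[-1,1]^n$. For each pattern $A$, it dominates a positive multiple of Lebesgue measure on a neighborhood of $0$ in the subspace $\{v:v_A=0\}$. No factor belongs to all patterns.
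\item[(A2)] \emph{Separation.} For all $i\ne j$, some pattern contains $i$ and not $j$.
\end{itemize}
Patterns may overlap and may have very different probabilities. No augmentation needs to move a single factor alone.

\subsection{Lasso-type objective}

An encoder is any measurable map $h:\T^n\to\T^n$. Each output can be read as the angle of a normalized two-dimensional block. With $H$ denoting differential entropy, the loss is
\begin{equation}\label{eq:temp}
\sum_{i=1}^n\Big(\frac{\E|h_i(Z')-h_i(Z)|}{\tau_i}+\log\tau_i\Big)-H(h(Z)).
\end{equation}
This is the $L_1$-plus-entropy objective of \citet{koyama}, applied to the encoder $(h_i/\tau_i)_i$, whose outputs lie on circles of learned circumferences $1/\tau_i$. Minimizing over $\tau_i>0$ and dropping a constant gives
\begin{equation}\label{eq:loss}
\cL(h)=\sum_{i=1}^n\log D(h_i)-H(h(Z)),\qquad D(f)=\frac1\eps\,\E|f(Z')-f(Z)| .
\end{equation}
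We set $\cL(h)=+\infty$ unless $h(Z)$ has a density with finite entropy. The last clause of (A1) is needed for the problem to be meaningful. If a factor never changed, a map from that factor onto $\T^n$ with uniform output would have loss $-\infty$.

Let $N(x)=\int|x\cdot v|\,\nu(dv)$ and $m_i=N(e_i)$. The linear counterpart of \eqref{eq:loss}, for an invertible matrix $W$ with rows $W_i$, is
\[
\Phi(W)=\sum_i\log N(W_i)-\log|\det W| .
\]
Our last assumption says that this linear problem succeeds strictly.
\begin{itemize}
\item[(A3)] \emph{Linear recovery.} The minimizers of $\Phi$ are exactly the scaled permutation matrices. Moreover, there are $\theta<1$ and measurable functions $s_1,\dots,s_n$ such that
\[
s_i(v)=\sgn v_i\ \text{ if }v_i\ne0,\qquad |s_i(v)|\le\theta\ \text{ if }v_i=0,\qquad \int s_i(v)\,v\,\nu(dv)=m_ie_i .
\]
\end{itemize}
The functions $s_i$ are strict dual certificates of the kind used for the ordinary Lasso \citep{fuchs}. The assumption involves neither $\rho$ nor $g$, and it is automatic in the following cases.

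\begin{proposition}\label{prop:linear}
Assume \textup{(A1)} and \textup{(A2)}, and let $V\sim\nu$. Then \textup{(A3)} holds in each of these cases.
\begin{itemize}
\item[\textup{(i)}] $V=(\sigma_1\xi_1,\dots,\sigma_n\xi_n)$, where $\xi$ is bounded and rotation invariant, and $\sigma$ is any bounded nonnegative random vector independent of $\xi$.
\item[\textup{(ii)}] $\E\big[|V_k|\,\one\{\|V\|_0>1\}\big]\le\frac14\E|V_k|$ for every $k$.
\end{itemize}
\end{proposition}

Case (i) includes a uniform perturbation in a ball followed by any random mask satisfying (A2). Case (ii) allows asymmetric and dependent increments, provided that three quarters of the mean motion of each factor occurs on its own.

\subsection{Uniqueness of the minimizer}

For $t\in\T$, let $\eps\beta_k(t)$ be the probability that $t$ lies on the short arc between $Z_k$ and $Z'_k$. Let $Q_k$ be the increasing diffeomorphism of $\T$ with $Q_k(0)=0$ and derivative proportional to $\rho_k/\beta_k$. It tends to the identity as $\eps$ and $\|w-1\|$ tend to $0$. It equals the identity if $w=1$ and $\rho_k$ is uniform.

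\begin{theorem}[Exact recovery]\label{thm:main}
Assume \textup{(A1)--(A3)}, and let $\rho$ be any positive $C^2$ density on $\T^n$. There are $\eta_0>0$ and $C<\infty$, depending only on $\rho$ and $\nu$, such that the following hold whenever $0<\eps\le\eta_0$ and $\|w-1\|\le\eta_0$.
\begin{itemize}
\item[\textup{(a)}] The minimizers of $\cL$ over all measurable maps $\T^n\to\T^n$ are exactly the encoders
\[
h_i(z)=\pm Q_{k_i}(z_{k_i})+b_i ,
\]
where $(k_1,\dots,k_n)$ is a permutation and $b_i\in\T$. In particular, every minimizer is invariance-adapted, and $T_v$ leaves $h_i$ unchanged if and only if $k_i\in A_v$.
\item[\textup{(b)}] For every encoder $h$ there is a coordinatewise encoder $\bar h$ with
\[
\sum_i\E|h_i(Z)-\bar h_i(Z)|\le C\,\big(\cL(h)-\min\cL\big).
\]
\end{itemize}
\end{theorem}

Thus invertibility and smoothness of the learned encoder are conclusions of the theorem. Combining it with Proposition~\ref{prop:linear} and Proposition~\ref{prop:limits}(a) below gives a criterion that involves only the patterns.

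\begin{corollary}
Assume \textup{(A1)}, let $w=1$, and let $\nu$ have the form in Proposition~\ref{prop:linear}\textup{(i)}. Then \textup{(A2)} holds if and only if, for every positive $C^2$ density and all sufficiently small $\eps$, the loss has minimizers and all of them are coordinatewise.
\end{corollary}

The proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}. A compactness argument first places every good encoder near the true factors. This gives no exact invariance and no regularity, and the main step is to remove the remaining error. We bound the loss from below by an average over the level sets of the coordinates. Bending a level set of $h_i$ along another factor has a first-order cost, which comes from the augmentations that preserve $z_i$. Bending also changes the entropy and the rest of the alignment term at first order. These two changes cancel up to $O(\eps+\|w-1\|)$, whatever the dependence between the factors. Below the threshold the cost is the larger term, and every level set is flat.

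\section{Related works}

The closest results for the $L_1$ distance are those of \citet{slowvae}, \citet{zimmermann} and \citet{matthes}. They identify individual factors when the conditional law of the positive pair belongs to the Laplace-type family used by the learner. The last of these allows dependent factors, and names sparse conditionals as a direction for future work. In Theorem~\ref{thm:main}, the loss is fixed and the conditional law ranges over a nonparametric family of singular laws.

Exactly shared factors have been treated by other means. \citet{eastwood} and \citet{yao} use several alignment terms and need to know which augmentation or views produced each pair. \citet{locatello}, \citet{brehmer}, \citet{ahuja} and \citet{lachapelle} prove identifiability for models that fit the data exactly under a hard structural or sparsity constraint. Condition (A2) is of the same kind as the graphical criterion of \citet{lachapelle}. Our question is whether a plain $L_1$ penalty, with no such constraint, selects the right encoder.

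\citet{lejepa} also optimize over all measurable encoders. For Gaussian factors and squared alignment, they obtain recovery up to a rotation. They also give an infinitesimal-noise argument for diffeomorphisms, which resembles the chain of inequalities in our Lemma~\ref{lem:global}. \citet{dsreg} remove the rotation by counting nonzero entries in the Jacobian of the mixing map; their theorems concern this count and not its $L_1$ relaxation. To our knowledge, Theorem~\ref{thm:main} is the first exact recovery result for an $L_1$ alignment loss that allows unrestricted encoders, dependent continuous factors and a conditional law that the loss does not model.

The linear objective $\Phi$ is a population form of the volume criterion of \citet{hu}. Our proof of Proposition~\ref{prop:linear} checks a version of their scattering condition. In Lemma~\ref{lem:global} we use the compactness method of \citet{bbm} and \citet{ponce}, the averaging over cuts of \citet{di}, and the known rigidity of volume-preserving $1$-Lipschitz maps. Calibrations of nonlocal perimeters appear in \citet{cabre} and \citet{pagliari}. The new ingredient is Lemma~\ref{lem:local}, which couples such a calibration to the joint entropy, with estimates that are uniform in $\eps$.

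\section{Examples and counterexamples}

Throughout this section $w=1$.

\subsection{Periodic case}

\begin{proposition}\label{prop:limits}
Assume \textup{(A1)}.
\begin{itemize}
\item[\textup{(a)}] If \textup{(A2)} fails, there is a smooth positive density for which no coordinatewise encoder minimizes $\cL$, for all sufficiently small $\eps$.
\item[\textup{(b)}] Let $p>1$, and replace $D(f)$ in \eqref{eq:loss} by $(\E|f(Z')-f(Z)|^p)^{1/p}$. There is a smooth positive density for which, for every $\eps<1/2$, no coordinatewise diffeomorphism with derivatives bounded by $1/(2\eps)$ is a minimizer.
\item[\textup{(c)}] Let $n=2$, $\rho=1$ and $\eps=1/2$. Let $V=\xi e_k$ with probability $p_k$, where $\xi$ is uniform on $[-1,1]$ and $0<p_1<p_2$. Every encoder of finite loss that is not a function of $z_1$ alone has a strictly larger loss than some encoder that is.
\end{itemize}
\end{proposition}

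Part (b) shows that exactness is a property of the Lasso and is not forced by the topology of the torus. The law in (c) satisfies (A1)--(A3). Hence a single model passes from exact recovery of both factors to the suppression of one as its strength grows. Suppression of this kind has been observed by \citet{chen}.

\subsection{Euclidean case}

We now take both the latent space and the output space to be $\R^n$. The loss \eqref{eq:loss} is minimized over measurable encoders with finite alignment terms and finite entropy. The analogue of Theorem~\ref{thm:main} is false.

\begin{proposition}\label{prop:tails}
Let $Z\sim\mathcal N(0,I_2)$, and let $V$ be as in Proposition~\ref{prop:limits}\textup{(c)}, with $0<30p_1<p_2$. For every $\eps>0$, no coordinatewise encoder minimizes $\cL$.
\end{proposition}

The reason is that a real-valued coordinate has tails, and it is cheaper to fill them using the factor that changes less often. When the rates are equal, we can solve a Gaussian model completely. Here the invariance-frequencies may have any dimension.

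\begin{theorem}\label{thm:gauss}
Let $Z$ and $\Xi$ be independent standard Gaussian vectors in $\R^n$, and let $0<\varrho<1$. Let $A$ be an independent random pattern with $\Pr(k\notin A)=p>0$ for every $k$. Put $Z'_k=Z_k$ for $k\in A$, and $Z'_k=\varrho Z_k+\sqrt{1-\varrho^2}\,\Xi_k$ otherwise. Take $\eps=1$ in \eqref{eq:loss}. There is a strictly increasing function $Q$ such that the minimizers of $\cL$ are exactly
\[
h_i(z)=a_iQ(u_i\cdot z)+b_i ,\qquad a_i>0,\quad b_i\in\R,
\]
where $u_1,\dots,u_n$ is an orthonormal basis and each $u_i$ is supported in one invariance-frequency. In particular, every minimizer is invariance-adapted.
\end{theorem}

When $p=1$, this is the Gaussian model of \citet{lejepa}. It has a single frequency, and its ambiguity is a full rotation. Partial invariances reduce the ambiguity to mixing within frequencies, as \citet{koyama} anticipated.

\section{Conclusion}

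For periodic factors and weak augmentations that satisfy (A1)--(A3), the Lasso-type objective finds an invariance-adapted latent space exactly. It needs no augmentation labels, no independence of the factors and no regularity of the encoder.

The result has limits. It concerns the population loss with Shannon entropy and as many outputs as factors, and it says nothing about finite-batch InfoNCE or gradient descent. It excludes factors that no augmentation changes. The threshold $\eta_0$ comes from compactness and is not explicit. When (A2) fails, we have shown that minimizers need not be coordinatewise, but we have not decided whether they remain invariance-adapted.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The letters $c,C$ denote positive constants that depend only on $\rho$ and $\nu$. Integrals with no stated measure are Lebesgue integrals. We assume $\eps,\|w-1\|\le1/8$, so that $c\le\rho w\le C$. We write $\Delta f=f(z+\eps v)-f(z)$, and we also use $D(f)$ for real-valued $f$ with periodic increments. Let $\cC=\R\times\T^{n-1}$.

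\begin{lemma}\label{lem:trans}
For a real measurable $f$ on $\T^n$ or on $\cC$, put $\delta_f(y)=\int|f(z+y)-f(z)|\,dz$. If $A$ is a pattern and $k\notin A$, then
\[
\delta_f(te_k)\le C\,\frac{|t|+\eps}{\eps}\int_{\{v_A=0\}}\delta_f(\eps v)\,\nu(dv).
\]
In particular, on $\T^n$ we have $\delta_f(y)\le C(|y|+\eps)D(f)$ for all $y\in\R^n$.
\end{lemma}

\begin{proof}
The function $\delta_f$ is even and subadditive. By (A1), $\nu$ dominates a multiple of Lebesgue measure on a cube $\{v_A=0,\ |v|_\infty\le2c_0\}$. For $|s|\le c_0$, average the inequality $\delta_f(\eps se_k)\le\delta_f(\eps v)+\delta_f(\eps(v+se_k))$ over the cube of half this size. This proves the claim for $|t|\le c_0\eps$. For larger $t$, split $te_k$ into $\lceil|t|/(c_0\eps)\rceil$ equal steps. The last statement follows because each $k$ lies outside some pattern.
\end{proof}

\subsection{Good encoders are near the true factors}

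Permuting, reflecting or rotating the outputs does not change $\cL$. We call these operations \emph{symmetries}. Put $\cL_0=\sum_i\log m_i-H(Z)$.

\begin{lemma}\label{lem:global}
Let $\eps_j\to0$ and $\|w_j-1\|\to0$. Let $h^j$ be encoders whose losses, in the corresponding models, satisfy $\limsup_j\cL(h^j)\le\cL_0$. Along a subsequence, and after applying symmetries, $\int|h_i^j(z)-z_i|\,dz\to0$ and $D(h_i^j)\to m_i$ for all $i$.
\end{lemma}

\begin{proof}
\emph{Compactness.} Cut the output circle at a uniformly random point to make it an interval. Two points at circular distance $d$ are then at mean distance $2d(1-d)$. Hence $h_i^j$ has a real representative $\hat h_i^j$, with values in an interval of length one, such that $D(\hat h_i^j)\le2D(h_i^j)$. Since the entropy is finite, this function is not constant, so $D(h_i^j)>0$ by Lemma~\ref{lem:trans}.

Put $L_i^j=1/D(h_i^j)$, and let $f_i^j$ be $L_i^j\hat h_i^j$ minus its Lebesgue mean. Then
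\[
H(f^j(Z))=-\cL(h^j),\qquad \delta_{f_i^j}(y)\le C(|y|+\eps_j).
\]
By the Kolmogorov--Riesz theorem, a subsequence satisfies $f^j\to f$ in $L^1(\T^n)$ and $L_i^j\to L_i\in[0,\infty]$. Relative entropy with respect to a product Laplace law is lower semicontinuous, and the first absolute moments converge. Therefore $H(f(Z))\ge-\cL_0$. The function $f_i$ is thus not constant, and its essential oscillation is at most $L_i$. Hence $L_i>0$.

Since $\delta_{f_i}(y)\le C|y|$, the map $f$ has bounded variation. It therefore agrees with a $C^1$ map outside a set of arbitrarily small measure \citep[Section 6.6]{eg}. Let $\nabla f$ denote the gradient of these maps, which is well defined almost everywhere. As $t\to0$, the quotient $(f(z+tv)-f(z))/t$ converges to $\nabla f(z)v$ in measure with respect to $dz\,\nu(dv)$.

\emph{The alignment term.} Let $|a|_L$ be the distance from $a$ to $L\mathbb Z$, with $|a|_\infty=|a|$. By construction, $\E|\Delta f_i^j|_{L_i^j}=\eps_j$. Fix a small $t>0$ and apply the triangle inequality along $\lceil t/\eps_j\rceil$ consecutive steps $\eps_jv$. Along these steps $\rho$ changes by a factor of at most $1+Ct$. Fatou's lemma gives
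\begin{equation}\label{eq:quot}
\iint\frac{|f_i(z+tv)-f_i(z)|_{L_i}}{t}\,\rho(z)\,dz\,\nu(dv)\le1+Ct .
\end{equation}
Letting $t\to0$ and using Fatou's lemma again, we obtain $\E N(\nabla f_i(Z))\le1$.

\emph{The entropy term.} Up to a null set, $\T^n$ is a countable disjoint union of sets on each of which $f$ agrees with a $C^1$ map. Apply the area formula on these sets. Since $f(Z)$ has a density, $\det\nabla f\ne0$ almost everywhere. The density at $y$ is the sum of $\rho(z)/|\det\nabla f(z)|$ over the preimages $z$ of $y$ in these sets. Hence $H(f(Z))\le H(Z)+\E\log|\det\nabla f|$, with equality only if $f$ is injective off a null set. By (A3) and Jensen's inequality,
\[
-\cL_0\le H(f(Z))\le H(Z)+\E\log|\det\nabla f|\le-\cL_0+\sum_i\E\log N(\nabla f_i)\le-\cL_0 .
\]
All these inequalities are equalities. So $f$ is injective off a null set, and almost everywhere $N(\nabla f_i)=1$ and $\nabla f$ minimizes $\Phi$. Thus $(\nabla f)M$ is a signed permutation matrix almost everywhere, where $M=\operatorname{diag}(m_1,\dots,m_n)$. Each $f_i(Z)$ has no atoms and has oscillation at most $L_i$. Hence $f$ remains injective off a null set when each $f_i$ is reduced modulo $L_i$.

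\emph{Rigidity.} The integrand of \eqref{eq:quot} converges in measure to a function with integral one. By Scheff\'e's lemma it converges in $L^1$. Let $F_i=\exp(2\pi\sqrt{-1}\,f_i/L_i)$, or $F_i=f_i$ if $L_i=\infty$. The difference quotients of $F_i$ are dominated by a multiple of that integrand, so they converge in $L^1(dz\,\nu(dv))$ to $v\cdot\nabla F_i$. The support of $\nu$ spans $\R^n$, so the distributional gradient of $F_i$ is the bounded function $\nabla F_i$. Consequently there is a Lipschitz map $\bar f:\R^n\to\R^n$ with $\bar f_i=f_i$ modulo $L_i$ and $\nabla\bar f=\nabla f$ almost everywhere.

The map $\Psi(x)=\bar f(Mx)$ is $1$-Lipschitz, has Jacobian one in absolute value, and is injective off a null set on each small ball. By the area formula, the image of a small ball $B(x,r)$ has full measure in $B(\Psi(x),r)$. For nearby $x,x'$ and $r=|x-x'|/2$, the images of $B(x,r)$ and $B(x',r)$ overlap in a null set. Hence $|\Psi(x)-\Psi(x')|\ge|x-x'|$. So $\Psi$ is a local isometry, and therefore affine.

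It follows that $\bar f_i=\pm z_{k_i}/m_{k_i}+b_i$ for a permutation $(k_i)$. Since $f_i$ is periodic, $L_i$ is finite and $1/(m_{k_i}L_i)$ is a positive integer. Injectivity modulo $L_i$ forces this integer to be one. Both conclusions follow.
\end{proof}

\subsection{Exact optimality near the true factors}

Let $h^*(z)=(Q_i(z_i))_i$. We have $\beta_i=m_i\rho_i+O(\eps+\|w-1\|)$. So when $\eps$ and $\|w-1\|$ are small, $Q_i'$ is close to one and $D(h_i^*)=\int\beta_iQ_i'$. A change of variables in the entropy then gives
\begin{equation}\label{eq:star}
\cL(h^*)=\sum_i\int_0^1\rho_i\log\frac{\beta_i}{\rho_i}\,dt-H(Z).
\end{equation}

\begin{lemma}\label{lem:local}
There is $\eta>0$ with the following property. Suppose that $\cL(h)<\infty$ and that $\eps$, $\|w-1\|$, $\int|h_i-z_i|$ and $|D(h_i)-m_i|$ are at most $\eta$ for all $i$. Then there is a coordinatewise $\bar h$ with
\[
\cL(h)-\cL(h^*)\ge c\sum_i\E|h_i(Z)-\bar h_i(Z)| .
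\]
If $\cL(h)=\cL(h^*)$, then $h-h^*$ is constant.
\end{lemma}

\begin{proof}
We use a small length $r$, which is chosen in Step 5. We then take $\eta$ small in terms of $r$, and in particular $\eta\le r$. The constants $c,C$ depend on neither $r$ nor $\eta$. The symbol $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in $h$ and in the levels $t,y$ below. We describe each construction for the first coordinate, and add a subscript $i$ when all coordinates appear together.

\medskip\noindent\emph{Step 1: a real-valued coordinate.}
Define functions on $\T=[-\frac12,\frac12]$ by
\[
\psi(x)=\begin{cases}x,&|x|\le\frac18,\\[2pt] \frac13(\frac12-|x|)\sgn x,&|x|>\frac18,\end{cases}
\qquad \chi(x)=\tfrac23\big(|x|-\tfrac18\big)_+ .
\]
They are continuous, and $|\psi'|+|\chi'|=1$ almost everywhere. With $x=h_1-z_1\in\T$, put
\[
f=z_1+\psi(x),\qquad \zeta=\chi(x),\qquad F=\{|x|>\tfrac18\}\subset\T^n,\qquad \phi=\operatorname{Leb}(F)=o(1).
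\]
The function $f$ is real-valued on $\cC$. It satisfies $f(z+e_1)=f(z)+1$, and it equals $h_1$ modulo $1$ off $F$. Also $D(f)>0$, because $\int_{\T^n}\Delta f=\eps v_1$.

If neither point of a pair lies in $F$, then $|\Delta f|<\frac12$, so $|\Delta f|=|\Delta h_1|$ and $\Delta\zeta=0$. For every pair, $|\Delta f|+|\Delta\zeta|\le\eps+|\Delta x|\le2\eps+|\Delta h_1|$. Therefore $D(f)+D(\zeta)\le D(h_1)+C\phi$. Concavity of the logarithm gives
\begin{equation}\label{eq:unwind}
\log D(h_1)\ge\log D(f)+cD(\zeta)-C\phi .
\end{equation}

\medskip\noindent\emph{Step 2: the entropy.}
Let $q$ be the density of $h_1(Z)$, extended periodically. It has finite entropy, since $H(h(Z))\le H(h_1(Z))\le0$. Define $G:\R\to\R$ and $u:\T^n\to\R$ by
\[
\int_0^{G(y)}\rho_1=\lambda_0+\int_0^yq,\qquad u=G(f)-z_1 .
\]
The map $G$ is continuous and nondecreasing, satisfies $G(y+1)=G(y)+1$, and carries $q$ to $\rho_1$. For $\lambda_0=0$ we have $\sup_y|G(y)-y|=o(1)$ and $\E u=o(1)$. Since $c\le\partial G/\partial\lambda_0\le C$, we may choose $\lambda_0=o(1)$ so that $\E u=0$. Then $\sup_y|G(y)-y|=o(1)$, $|u|\le\frac14$ and $\int|u|=o(1)$.

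The variable $Y_1=G(h_1(Z))\in\T$ has density $\rho_1$, and it equals $Z_1+u(Z)$ off $F$. The function
\[
y\mapsto\rho\big(G_1(y_1),\dots,G_n(y_n)\big)\prod_i\frac{q_i(y_i)}{\rho_i(G_i(y_i))}
\]
is a probability density on $\T^n$. Gibbs' inequality with this density gives
\[
-H(h(Z))\ge\sum_i\big[H(Z_i)-H(h_i(Z))\big]+\E\log\rho(Y).
\]
Replace $Y$ by $Z+(u_1,\dots,u_n)$, at a cost of $C\sum_i\phi_i$, and expand $\log\rho$ to second order. This yields
\begin{equation}\label{eq:gibbs}
-H(h(Z))\ge-H(Z)+\sum_i\Big[H(Z_i)-H(h_i(Z))+\int u_i\,\partial_i\rho-C\int u_i^2-C\phi_i\Big].
\end{equation}

\medskip\noindent\emph{Step 3: level sets.}
For $E\subset\cC$ put
\[
P(E)=\frac1\eps\int_\cC\int|\Delta\one_E|\,\rho w\,\nu(dv)\,dz .
\]
Thus $P(\{z_1>t\})=\beta_1(t)$. The layer-cake formula and periodicity give $D(f)=\int_0^1P(\{f>y\})\,dy$. So $p(y)=P(\{f>y\})/D(f)$ is a probability density on $[0,1]$. Put $K=\KL(q\,\|\,p)\ge0$ and $E_t=\{z_1+u>t\}$. For $q$-almost every $y$ we have $G(y')>G(y)$ for all $y'>y$, and then $\{f>y\}=E_{G(y)}$. Hence
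\begin{equation}\label{eq:jensen}
\log D(f)=H(h_1(Z))+\int_0^1\rho_1(t)\log P(E_t)\,dt+K .
\end{equation}
All terms are finite, because $p$ is bounded below, as shown after \eqref{eq:calib}.

On $\cC$, define
\[
\mu_t=\one_{E_t}-\one_{\{z_1>t\}},\qquad a_t=\int|\mu_t|,\qquad \Lambda_t=\int|\mu_t|\,|z_1-t| .
\]
We call a point \emph{misplaced} if $\mu_t\ne0$ there. At such a point, $|z_1-t|\le|u|\le\frac14$. Hence $a_t\le2s+s^{-1}\int|u|$ for every $s>0$, so $a_t=o(1)$. Among sets of a given measure, the slab centered at $t$ minimizes the integral of $|z_1-t|$. Therefore $a_t^2\le4\Lambda_t$. For bounded periodic $\varphi$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\int_{\T^n}u\varphi=\int_0^1\!\int_\cC\mu_t\varphi\,dz\,dt,\qquad \int_{\T^n}u^2=2\int_0^1\Lambda_t\,dt .
\end{equation}

For $0\le t<t'\le1$, the integral $\int\rho(\mu_t-\mu_{t'})$ is the difference between the probabilities that $Z_1+u$ and $Z_1$ lie in the arc $(t,t']$. It is $O(\phi)$, because $Y_1$ and $Z_1$ have the same law. The average of $\int\rho\mu_t$ over $t$ is $\E u=0$. So the misplaced mass is nearly balanced:
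\begin{equation}\label{eq:balance}
\Big|\int\rho\mu_t\Big|\le C\phi\qquad\text{for all }t .
\end{equation}

\medskip\noindent\emph{Step 4: calibration of one level set.}
Fix $t$, and omit it from $E_t,\mu_t,a_t,\Lambda_t$. Using the certificate $s_1$ of (A3), define
\begin{align*}
S&=\frac1\eps\int_\cC\int\big(|\Delta\one_E|-s_1(v)\Delta\one_E\big)\rho w\,\nu(dv)\,dz\ \ge0,\qquad \bar S=\min(S,1),\\
\kappa(z)&=\frac1\eps\int s_1(v)\big[\rho(z-\eps v)w(z-\eps v,v)-\rho(z)w(z,v)\big]\nu(dv).
\end{align*}
The integrand of $S$ vanishes when $E$ is replaced by $\{z_1>t\}$. A change of variables therefore gives the identity
\begin{equation}\label{eq:calib}
P(E)=\beta_1(t)+\int\kappa\mu+S .
\end{equation}
By (A3) and the $C^2$ bounds, $\kappa=-m_1\partial_1\rho+O(\eta)$ and $\kappa$ is $C$-Lipschitz. The same identity applies to $\{f>y\}$, which differs from $\{z_1>y\}$ by a bounded set of measure $o(1)$. It shows that $p(y)\ge c_1$ for all $y$, with a constant $c_1>0$.

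We claim that
\begin{align}
\Lambda&\le C(r\bar S+\phi^2),\label{eq:claim1}\\
\rho_1(t)\log\frac{P(E)}{\beta_1(t)}+\int\mu\,\partial_1\rho&\ge c\bar S-C(\Lambda+\phi).\label{eq:claim2}
\end{align}

We first record what $S$ controls. When $v_1=0$, the bracket in $S$ is at least $(1-\theta)|\Delta\one_E|$. By (A2), for every $j\ne1$ there is a pattern containing $1$ and not $j$. So Lemma~\ref{lem:trans} gives
\begin{equation}\label{eq:side}
\delta_{\one_E}(y)\le C(|y|+\eps)S\qquad\text{whenever }y_1=0 .
\end{equation}
Let $\omega(y)$ be the measure of $\{z:z\in E,\ z+y\notin E\}$. This function is subadditive and at most $\delta_{\one_E}(y)$. When $v_1\ne0$, the bracket in $S$ has Lebesgue integral $2\omega(\eps\sgn(v_1)v)$. Together with \eqref{eq:side}, this gives $\int\omega(\eps|v_1|e_1)\,\nu(dv)\le C\eps S$.

By (A1), the law of $|v_1|$ under $\nu$ dominates a multiple of Lebesgue measure on some interval $[0,c_0]$. Hence $\int_0^{c_0\eps}\omega(se_1)\,ds\le C\eps^2S$. Apply $\omega(jse_1)\le j\,\omega(se_1)$ with $j=\lceil2r/(c_0\eps)\rceil$ to obtain
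\begin{equation}\label{eq:forward}
\int_0^{2r}\omega(se_1)\,ds\le Cr^2S .
\end{equation}

\emph{Proof of \eqref{eq:claim1}.} Let $b$ be the measure of the misplaced points with $|z_1-t|>r$. For small $\eta$ we have $a\le r^n/2$. If $z\in E$ and $z_1<t-r$, then $z+y\notin E$ for at least half of all $y\in[0,r]^n$, since every exception is misplaced. Likewise, if $z\notin E$ and $z_1>t+r$, then $z-y\in E$ for at least half of these $y$. By \eqref{eq:side} and \eqref{eq:forward},
\[
b\le4r^{-n}\int_{[0,r]^n}\omega(y)\,dy\le CrS .
\]

Let $I$ be the measure of the pairs $(z,z')$ with $z\in E$, $z'\notin E$ and $0<z_1'-z_1\le2r$. The same two estimates give
\[
I=\int_{[0,2r]\times\T^{n-1}}\omega(y)\,dy\le CrS .
\]
Let $b_-$ and $b_+$ be the measures of the misplaced points with $z_1\in[t-r,t]$ and with $z_1\in(t,t+r]$. Then $b_-b_+\le I$. By \eqref{eq:balance}, $a\le C(\min(b_-,b_+)+b+\phi)$. Hence $a^2\le C(I+b+\phi^2)$.

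Now take a misplaced point with $|z_1-t|\le r$. The slab between $z_1$ and $t$ contains correctly placed points of measure at least $|z_1-t|-a$. Each of them forms with $z$ a pair counted by $I$, and no pair arises twice. Therefore
\[
\Lambda\le I+a^2+b\le C(rS+\phi^2).
\]
Since also $\Lambda\le a\le r$, we may replace $S$ by $\bar S$.

\emph{Proof of \eqref{eq:claim2}.} We have $|\int\kappa\mu|\le Ca=o(1)$ and $a^2\le4\Lambda$. So \eqref{eq:calib}, with $S$ decreased to $\bar S$, shows that the left side of \eqref{eq:claim2} is at least
\[
c\bar S-C\Lambda+\int k\mu,\qquad\text{where}\quad k=\frac{\rho_1(t)}{\beta_1(t)}\,\kappa+\partial_1\rho .
\]
Since $\rho_1(t)/\beta_1(t)=1/m_1+O(\eta)$, the two terms of $k$ cancel to leading order. Thus $|k|\le C\eta$, and $k$ is $C$-Lipschitz.

Choose $\lambda=O(\eta)$ so that $k_0=(k-\lambda\rho)(t,\cdot)$ has mean zero on $\T^{n-1}$. Regard $k_0$ as a function on $\cC$ that does not depend on $z_1$. By the Lipschitz bound and \eqref{eq:balance},
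\[
\Big|\int k\mu\Big|\le\Big|\int k_0\mu\Big|+C\Lambda+C\phi .
\]
Because $k_0$ has mean zero, $\int k_0\mu$ is the average over $y\in\{0\}\times\T^{n-1}$ of $\int k_0(z)(\mu(z)-\mu(z+y))\,dz$. For these $y$ we have $\delta_\mu(y)=\delta_{\one_E}(y)$, and \eqref{eq:side} gives
\begin{equation}\label{eq:off}
\delta_{\one_E}(y)\le\min(CS,2a)\le C\bar S .
\end{equation}
Hence $|\int k_0\mu|\le C\eta\bar S$. For small $\eta$ this is absorbed by $c\bar S$, which proves \eqref{eq:claim2}.

\medskip\noindent\emph{Step 5: summation over levels.}
Put $\Sigma=\int_0^1\bar S_t\,dt+D(\zeta)$. Combine \eqref{eq:star}--\eqref{eq:jensen}, integrate \eqref{eq:claim2} over $t$, and use \eqref{eq:fubini}. The result is
\begin{equation}\label{eq:sum}
\cL(h)-\cL(h^*)\ge\sum_i\Big[K_i+c\Sigma_i-C\Big(\int u_i^2+\phi_i\Big)\Big].
\end{equation}

It remains to absorb the last term. By \eqref{eq:claim1}, $\int u^2\le C(r\Sigma+\phi^2)$. On $F$, either $|x|\le\frac14$ and $|u|\ge\frac1{12}-o(1)$, or $|x|>\frac14$ and $\zeta\ge\frac1{12}$. So $\phi\le C\int u^2+C\int\zeta$. The function $\zeta$ vanishes off $F$, and $\phi\le r^n/2$ for small $\eta$. Hence Lemma~\ref{lem:trans} gives
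\[
\frac12\int\zeta\le r^{-n}\int_{[0,r]^n}\delta_\zeta(y)\,dy\le CrD(\zeta).
\]
Together these estimates give $\int u^2+\phi\le Cr\Sigma+C\phi^2$. Since $\phi=o(1)$,
\begin{equation}\label{eq:absorb}
\int u^2+\phi\le Cr\Sigma .
\end{equation}
We now fix $r$ so small that \eqref{eq:sum} and \eqref{eq:absorb} give
\begin{equation}\label{eq:final}
\cL(h)-\cL(h^*)\ge c\sum_i(K_i+\Sigma_i).
\end{equation}

\medskip\noindent\emph{Step 6: equality and stability.}
Suppose that $\cL(h)=\cL(h^*)$. Then $K=\Sigma=0$, so $u=0$ and $\phi=0$ by \eqref{eq:absorb}. Also $q=p\ge c_1$, so $G$ is strictly increasing and $h_1=G^{-1}(z_1)$ modulo $1$. The equation $q=p$ reads $\rho_1(G)G'=\beta_1(G)/D(f)$. So the derivative of $G^{-1}$ is proportional to $\rho_1/\beta_1$, and $G^{-1}-Q_1$ is constant.

In general, let $\bar f(z_1)$ be the Lebesgue average of $f$ over the other variables, and let $\bar h_1=\bar f$ modulo $1$. Let $\Omega(y)$ be the average of $\delta_{\one_{\{f>y\}}}$ over $\{0\}\times\T^{n-1}$. Then $\Omega\le1$, and the layer-cake formula gives $\int_{\T^n}|f-\bar f|\le\int_0^1\Omega$. By \eqref{eq:off}, $\int_0^1q\,\Omega\le C\Sigma$. The set $\{q<c_1/2\}$ has measure at most $CK$, because $K=\int(q\log(q/p)-q+p)$ and $p\ge c_1$. Hence $\int_0^1\Omega\le C(\Sigma+K)$. Since $h_1=f$ off $F$, we obtain
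\[
\E|h_1-\bar h_1|\le C(\Sigma+K+\phi)\le C(\Sigma+K).
\]
Now apply \eqref{eq:final}.
\end{proof}

\subsection{Completion of the proof}

Take $\eta$ from Lemma~\ref{lem:local}. By \eqref{eq:star}, $\cL(h^*)\to\cL_0$ as $\eps$ and $\|w-1\|$ tend to zero. Hence there is $\eta_0\in(0,\eta]$ with the following property: if $\eps,\|w-1\|\le\eta_0$ and $\cL(h)\le\cL(h^*)+\eta_0$, then $h$ satisfies the hypotheses of Lemma~\ref{lem:local} after a symmetry. Otherwise, counterexamples with $\eta_0\to0$ would contradict Lemma~\ref{lem:global}.

Lemma~\ref{lem:local} now shows that $h^*$ is a global minimizer and is unique up to symmetries, which is (a). It also proves (b) when the excess loss is at most $\eta_0$. For larger excess loss, (b) holds with $C=n/\eta_0$, since distances in $\T$ are at most $\frac12$. \qed

\section{Proof of Proposition \ref{prop:linear}}

Let $M=\operatorname{diag}(m_i)$. We show that $N(x)>|Mx|_2$ whenever $x$ has at least two nonzero entries. For other $x$, equality holds. Hadamard's inequality then gives
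\[
\Phi(W)\ge\sum_i\log|MW_i|_2-\log|\det W|\ge\log\det M=\Phi(I),
\]
with equality exactly for scaled permutation matrices.

(i) Put $\alpha=\E|\xi_1|$, so that $m_k=\alpha\E\sigma_k$. Rotation invariance and Jensen's inequality give
\[
N(x)=\alpha\,\E|(\sigma_kx_k)_k|_2\ge|Mx|_2 .
\]
Equality requires $(\sigma_kx_k)_k$ to be almost surely a multiple of its mean. If $x_i$ and $x_j$ are both nonzero, this is impossible, because (A2) gives $\Pr(\sigma_i=0<\sigma_j)>0$. The function $s_i(v)=\sgn v_i$, with $\sgn0=0$, is a certificate. Indeed, reflecting $\xi_j$ shows that $\E[V_j\sgn V_i]=0$ for $j\ne i$.

(ii) Choose $i$ to maximize $a=m_i|x_i|$, and put $R=\sum_{j\ne i}m_j|x_j|$. On $\{V_i\ne0\}$ use $|x\cdot V|\ge|x_iV_i|-\sum_{j\ne i}|x_jV_j|$. On $\{V_i=0\}$ keep only the outcomes with one nonzero entry. This gives $N(x)\ge a-\frac14R+\frac34R$. If $R>0$, then $N(x)^2>a^2+aR\ge|Mx|_2^2$.

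For the certificate, put
\[
\lambda_j=\frac{\E[V_j\sgn V_i]}{\E[|V_j|\,\one\{\|V\|_0=1\}]},\qquad j\ne i,
\]
so that $|\lambda_j|\le\frac13$. Set $s_i(v)=-\lambda_j\sgn v_j$ when $v$ is a nonzero multiple of $e_j$, and set $s_i(v)=0$ on the rest of $\{v_i=0\}$. Then $\int s_i(v)\,v\,\nu(dv)=m_ie_i$. \qed

\section{Proof of Proposition \ref{prop:limits}}

We treat (a) and (b) together, with $p=1$ in (a). In that case, relabel the factors so that $V_1=0$ implies $V_2=0$ almost surely. Take
\[
\rho(z)=1+\tfrac12\cos(2\pi z_1)\cos(2\pi z_2),\qquad u(z)=\sin(2\pi z_1)\cos(2\pi z_2).
\]
The marginals of $\rho$ are uniform. Also $\E u(Z+y)=\frac18\sin(2\pi y_1)\cos(2\pi y_2)$ and $\E\,\partial_1u(Z)=\pi/4$.

Consider $h^\lambda(z)=z+\lambda u(z)e_1$ for small $\lambda$. Its entropy is $H(Z)+\E\log(1+\lambda\partial_1u)$. Pairs with $V_1=0$ contribute nothing to $\E|\Delta h_1^\lambda|^p$ in (a), and they contribute $O(|\lambda|^p)$ in (b). So in both cases the derivative of the loss at $\lambda=0$ is
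\[
\frac{\E\big[|V_1|^{p-1}\sgn(V_1)\sin(2\pi\eps V_1)\cos(2\pi\eps V_2)\big]}{8\eps\,\E|V_1|^p}-\frac\pi4<0 .
\]
Thus the identity is not a minimizer. It remains to show that the identity is at least as good as each encoder named in the statement.

(a) Consider the auxiliary law of $V_Je_J$, where $J$ is an independent uniform index. It satisfies (A1), (A2) and Proposition~\ref{prop:linear}(ii). On coordinatewise encoders its loss is $\cL-n\log n$. By Theorem~\ref{thm:main}, the identity minimizes the auxiliary loss for small $\eps$.

(b) Let $\varphi$ be a diffeomorphism of $\T$ with $|\varphi'|\le1/(2\eps)$. For $|y|\le\eps$, the distance between $\varphi(z+y)$ and $\varphi(z)$ is the integral of $|\varphi'|$ between $z$ and $z+y$. The marginals are uniform, so Jensen's inequality gives $\E|\varphi(Z_k+y)-\varphi(Z_k)|^p\ge|y|^p$ and $\E\log|\varphi'(Z_k)|\le0$. Neither term of the loss improves on the identity.

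(c) Here an augmentation resamples one factor. Let $a_{ik}$ be the mean distance moved by $h_i$ when $z_k$ is resampled, so that $\eps D(h_i)=p_1a_{i1}+p_2a_{i2}$. Let $\iota:\T\to\T^2$ be measure preserving, and put $\tilde h(z)=h(\iota(z_1))$. This encoder has the same entropy as $h$. If $\tilde Z$ is an independent copy of $Z$, then
\[
\eps D(\tilde h_i)=p_1\E|h_i(Z)-h_i(\tilde Z)|\le p_1(a_{i1}+a_{i2})=\eps D(h_i)-(p_2-p_1)a_{i2}.
\]
Some $a_{i2}$ is positive unless $h$ is a function of $z_1$. \qed

\section{Proof of Proposition \ref{prop:tails}}

Suppose that $h=(f_1(z_1),f_2(z_2))$ is a minimizer. Normalize $f_2$ to have median $0$ and $D(f_2)=1$. Let $q$ be its density, let $R(t)=\Pr(f_2>t)$, and let $\gamma$ be the standard Gaussian measure on $\R$. We prove two incompatible bounds on $R$.

\emph{Upper bound.} Let $\eps P(t)$ be the probability that $t$ separates $f_2(Z_2)$ from $f_2(Z_2')$. Compose $f_2$ with a map of derivative $1+\lambda\varphi$, where $\varphi$ is bounded and compactly supported. Stationarity at $\lambda=0$ gives $q=P$ almost everywhere.

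Call a move \emph{inward} if $|\xi|\ge\frac12$ and $\xi Z_2<0$. Given $Z_2$, this has probability $\frac14$. For $E\subset\R$, consider the event that $Z_2\in E$, the move is inward, and $Z_2+\eps\xi\in E$. Its part with $|Z_2|>L$ has probability at most $\delta_L\gamma(E)$, where $\delta_L\to0$ as $L\to\infty$. This follows by comparing the Gaussian densities at the two ends of the move. Its part with $|Z_2|\le L$ has probability at most $C_{L,\eps}\gamma(E)^2$. So $\Pr(Z_2\in E,\ Z_2+\eps\xi\notin E)\ge\gamma(E)/5$ when $\gamma(E)$ is small. It follows that $-R'=P\ge p_2R/(5\eps)$ for almost all large $t$. Hence
\[
R(t)=O\big(e^{-p_2t/(5\eps)}\big).
\]

\emph{Lower bound.} Fix $t>0$ and $b\in(0,1)$. Divide $[0,1]$ into $j$ equal intervals. Split each into two subintervals carrying the fractions $b$ and $1-b$ of its Gaussian mass, and let $B$ be the union of the first subintervals. Let $\Theta_j$ map each subinterval increasingly onto its whole interval, carrying one conditional Gaussian law to the other. Let $\Theta_j$ be the identity outside $[0,1]$. Define
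\[
\tilde h(z)=\big(f_1(\Theta_jz_1),\ f_2(z_2)+t\one_B(z_1)\big).
\]

The map $\Theta_j$ preserves $\gamma$ and moves points by at most $1/j$. The function $f_1$ is locally integrable because $D(f_1)<\infty$. So $f_1\circ\Theta_j\to f_1$ in $L^1[0,1]$, and $D(\tilde h_1)\to D(f_1)$ as $j\to\infty$. Since $\Pr(Z_1+\eps\xi\in B)\le\sqrt e\,\gamma(B)$, we also have
\[
D(\tilde h_2)\le1+3p_1t\,\gamma(B)/\eps,\qquad \gamma(B)=b\,\gamma([0,1]).
\]

Given any value of $\Theta_jZ_1$ in $[0,1]$, the event $Z_1\in B$ has probability $b$. Write $q_t=q(\cdot-t)$. Conditioning reduces entropy, so
\[
H(\tilde h)\ge H(f_1)+H(\tilde h_2\mid\Theta_jZ_1)\ge H(h)+\gamma(B)\KL\big(q_t\,\|\,(1-b)q+bq_t\big).
\]
Since $h$ is a minimizer, the last divergence is at most $3p_1t/\eps$. The set $(t,\infty)$ has probability $\frac12$ under $q_t$ and at most $R(t)+b$ under the mixture. So the divergence is at least $-\frac12\log(R(t)+b)-\log2$. Letting $b\to0$ gives
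\[
R(t)\ge\tfrac14e^{-6p_1t/\eps}.
\]
This contradicts the upper bound, because $30p_1<p_2$. \qed

\section{Proof of Theorem \ref{thm:gauss}}

Let $\gamma$ be the standard Gaussian measure on $\R^n$, and put
\[
\operatorname{Stab}(E)=\Pr\big(Z\in E,\ \varrho Z+\sqrt{1-\varrho^2}\,\Xi\in E\big).
\]
We use the theorem of \citet{borell}, with the equality case of \citet{mn}: among sets of a given Gaussian measure in $(0,1)$, the maximizers of $\operatorname{Stab}$ are exactly the half-spaces, up to null sets.

Let $r_k=1$ for $k\in A$ and $r_k=\varrho$ otherwise. If $c_\alpha$ are the orthonormal Hermite coefficients of $\one_E$, then
\[
\Pr(Z\in E,Z'\in E)=\sum_\alpha c_\alpha^2\,\E\prod_kr_k^{\alpha_k}\le\sum_\alpha c_\alpha^2\big(1-p+p\varrho^{|\alpha|}\big)=(1-p)\gamma(E)+p\operatorname{Stab}(E).
\]
Here we used $\prod_kr_k^{\alpha_k}\le\sum_k\frac{\alpha_k}{|\alpha|}r_k^{|\alpha|}$ for $\alpha\ne0$. This is an equality almost surely if and only if $\alpha$ is supported in one frequency.

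The indicator of a half-space with normal $u$ has a nonzero Hermite component of some degree $d\ge2$. In that component, $c_\alpha$ is a nonzero multiple of $u^\alpha$. So equality holds for this half-space exactly when $u$ is supported in one frequency. It follows that, at a given measure in $(0,1)$, the quantity $P(E)=\Pr(\one_E(Z)\ne\one_E(Z'))$ is minimized exactly by such half-spaces.

Let $\varphi$ be the standard normal density and let $\beta(t)=P(\{z_1>t\})$. The Hermite bound also gives $P(E)\ge2p(1-\varrho)\gamma(E)(1-\gamma(E))$. Hence $\int\varphi\log\beta$ is finite, and $D(f)<\infty$ implies $\E|f|<\infty$. In particular, the marginal entropies of an admissible encoder are finite.

If $f(Z)$ has density $q$, the layer-cake formula and Jensen's inequality give
\[
\log D(f)-H(f(Z))\ge\int q(y)\log P(\{f>y\})\,dy\ge\int\varphi\log\beta .
\]
The first inequality is an equality exactly when $q(y)=P(\{f>y\})/D(f)$ almost everywhere. The second is an equality exactly when $q$-almost every level set is a half-space of the above kind. Nested half-spaces have a common unit normal $u$. So the two conditions together say that $f=aQ(u\cdot z)+b$, where $Q'=\varphi/\beta$, $a>0$, and $u$ is supported in one frequency.

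Finally, $H(h(Z))\le\sum_iH(h_i(Z))$, with equality exactly when the coordinates are independent. For coordinates of the above form, this means that the $u_i$ are orthogonal. Hence $\cL\ge n\int\varphi\log\beta$, with equality exactly for the stated encoders. \qed

\end{document}
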